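\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HYB}{\textsf{HYBRID}\ensuremath{_0}\xspace}
\newcommand{\ST}{\textsf{ST}\xspace}
\newcommand{\WFT}{\textsf{WFT}\xspace}
\newcommand{\MST}{\textsf{MST}\xspace}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Logarithmic-Time Tree Construction with Almost-Linear\\ Message Complexity in the \textsf{HYBRID} Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \HYB model with standard capacity, a vertex can send $O(1)$ messages per round over each input edge, and it can exchange $O(\log n)$ further messages with vertices whose identifiers it has learned.
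Hiraoka, Kitamura, and Izumi recently showed that a spanning tree (\ST) and a well-formed tree (\WFT), which is an overlay tree of constant degree and logarithmic diameter, can be built in this model in $O(\log n)$ rounds.
Their algorithm communicates over every input edge, so it sends $\Omega(n^2)$ messages on dense graphs.
We keep the model, the capacity, and the $O(\log n)$ round bound, and reduce the total number of messages to $n\cdot2^{O(\sqrt{\log n})}=n^{1+o(1)}$ on every graph.
Our algorithm uses private coins and succeeds with high probability.

The main ingredient is a contraction process in which every cluster samples $\beta^{O(1)}$ outgoing edges and only groups of at most $\beta^2$ clusters are merged.
We show that it finds the connected components in $O(\log n/\log\beta)$ phases, regardless of the edge multiplicities between clusters.

If the vertices share a random seed of $O(\log n)$ bits, we obtain $O(\log n)$ rounds with $O(n\polylog n)$ messages.
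This variant uses the rule of the model that an overloaded vertex still receives some of its messages.
It answers a question of Chang, Chen, and Mishra for algorithms with shared randomness.
We also give a minimum spanning tree algorithm with few messages for graphs with few distinct weights.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
A hybrid network has two ways to move data~\cite{ahkss}.
\emph{Local} messages travel along the edges of an input graph $G$ with $n$ vertices and $m$ edges.
\emph{Global} messages go directly to their recipient, but each vertex can handle only a few of them per round.
In $(\lambda,\gamma)$-\HYB, the limits per round are $\lambda$ local messages per edge and $\gamma$ global messages per vertex, and a global message can be sent only to a vertex whose identifier (ID) the sender knows.
The case $(\lambda,\gamma)=(1,\log n)$ is called the \emph{standard capacity}.

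Two basic tasks in this model are to find a spanning tree (\ST) of $G$ and to build a \emph{well-formed tree} (\WFT), an overlay tree of degree $O(1)$ and diameter $O(\log n)$.
A \WFT needs $\Omega(\log n)$ rounds on a path~\cite{ghsw}.
It also needs $\Omega(n)$ messages on a star, where all but $O(1)$ leaves must learn a new ID.
G\"otte et al.~\cite{ghsw} met the round bound with global capacity $O(\log^2n)$.
Hiraoka, Kitamura, and Izumi~\cite{hki} then met it with standard capacity, for both trees.
Both algorithms send messages over all input edges.
Chang, Chen, and Mishra~\cite{ccm} build a \WFT with only $O(n\log n)$ messages, but they take $O(\log^2n)$ rounds.
They ask whether $O(\log n)$ rounds and $O(n\polylog n)$ messages can be had together, even with global capacity $O(\log^2n)$, and the problem is raised again in~\cite{hki}.
We know of no earlier $O(\log n)$-round algorithm with polylogarithmic global capacity that sends $o(n^2)$ messages on all graphs.
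Table~\ref{tab:results} lists these bounds next to ours.

\begin{table}[t]
\centering
\caption{Randomized tree constructions in $(\lambda,\gamma)$-\HYB for graphs of arbitrary degree. The last row assumes a common random seed, and its algorithm may overload vertices (see \S\ref{sec:prelim}).}
\label{tab:results}
\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}llllll@{}}
\hline
Reference & Output & Coins & Rounds & $(\lambda,\gamma)$ & Messages\\
\hline
G\"otte et al.~\cite{ghsw} & \WFT & private & $O(\log n)$ & $(1,\log^2n)$ & $\Omega(m)$\\
Chang et al.~\cite{ccm} & \WFT & private & $O(\log^2n)$ & $(1,\log n)$ & $O(n\log n)$\\
Hiraoka et al.~\cite{hki} & \WFT, \ST & private & $O(\log n)$ & $(1,\log n)$ & $\Omega(m)$\\
\hline
\textbf{Theorem~\ref{thm:main}} & \WFT, \ST & private & $O(\log n)$ & $(1,\log n)$ & $n\cdot2^{O(\sqrt{\log n})}$\\
\textbf{Theorem~\ref{thm:tradeoff}} & \WFT, \ST & private & $O((\log n/\log\log n)^2)$ & $(1,\log n)$ & $O(n\polylog n)$\\
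\textbf{Theorem~\ref{thm:seed}} & \WFT, \ST & shared & $O(\log n)$ & $(1,\log n)$ & $O(n\polylog n)$\\
\hline
\end{tabular}
\end{table}

\subsection{Main results}
We study two questions about standard capacity.
\begin{enumerate}
\item Can an $O(\log n)$-round construction avoid communicating over most edges of a dense graph?
\item Can it use only $O(n\polylog n)$ messages?
\end{enumerate}
Our main theorem answers the first question.
It strengthens \cite[Theorem~1.1]{hki} by an almost-linear message bound, under the same assumptions.

\begin{theorem}
\label{thm:main}
Fix a constant $\epsilon>0$.
There is a private-coin algorithm in $(1,\log n)$-\HYB that, on any input graph and with high probability, builds an \ST and a \WFT of each connected component in $O(\log n)$ rounds with $O(n\cdot2^{\epsilon\sqrt{\log n}})$ messages.
\end{theorem}

This is one point on the following tradeoff.

\begin{theorem}
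\label{thm:tradeoff}
For every integer $\beta$ with $\log n\le\beta\le n$, the same trees can be built with high probability in $(1,\log n)$-\HYB, using private coins, $O(\log n+(\log n/\log\beta)^2)$ rounds, and $n\beta^{O(1)}$ messages.
\end{theorem}

For $\beta=\lceil\log n\rceil$, we get $O(n\polylog n)$ messages in $o(\log^2n)$ rounds.
We do not settle the second question for private coins, but we answer it when a short random string is shared.

\begin{theorem}
\label{thm:seed}
Suppose that all vertices are given the same uniformly random seed of $O(\log n)$ bits, independent of the input.
Then an \ST and a \WFT of each connected component can be built with high probability in $(1,\log n)$-\HYB in $O(\log n)$ rounds with $O(n\polylog n)$ messages.
\end{theorem}

Unlike the private-coin algorithms, this one may address more than $\gamma$ messages to a vertex in one round.
It relies on the rule in~\cite{ghsw,hki} that an arbitrary $\gamma$ of them are then delivered, and the lost messages are included in our count.
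The exponent of the polylogarithm is large, and we have not optimized it.
No seed has to be given in the original \textsf{HYBRID} model~\cite{ahkss}, where all IDs are known.

\begin{corollary}
\label{cor:known}
If every vertex initially knows all IDs, the bounds of Theorem~\ref{thm:seed} hold with private coins, under the same delivery rule.
\end{corollary}

Finally, the saving carries over to the minimum spanning tree (\MST) algorithm of~\cite{hki}.

\begin{corollary}
\label{cor:mst}
Let $G$ be connected, with polynomially bounded integer weights that take $k$ distinct values, and let $p\in\{1,\ldots,k\}$.
With private coins, an \MST can be found with high probability in $(p,p\log n)$-\HYB in $O((k/p)\log n)$ rounds with $kn\cdot2^{O(\sqrt{\log n})}$ messages.
\end{corollary}

\subsection{Technical overview}

\subsubsection{Overall approach}
We find a set $E^*$ of $n\beta^{O(1)}$ input edges that has the same connected components as $G$, and we never send a local message outside $E^*$.
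We then run the algorithm of Hiraoka et al.\ on $E^*$.

The usual way to find such a set is Bor\r{u}vka's algorithm with linear sketches~\cite{agm,kkt15}.
Each cluster adds up short sketches of its members, reads an outgoing edge from the sum, and merges along that edge.
There are $\Theta(\log n)$ phases, and summing over a \WFT takes $\Theta(\log n)$ rounds.
We reduce both quantities to $O(\log n/\log\beta)$, and we spend $O(\log\beta)$ further rounds per phase on merging.
The total is $O(\log n)$ when $\log\beta=\Theta(\sqrt{\log n})$.

\subsubsection{Reducing the number of phases}
Each cluster samples $\beta^{O(1)}$ outgoing edges.
They may all lead to one neighbor, so the number of clusters need not fall quickly.
Contracting whole components of the sampled graph could take $\Theta(\log n)$ rounds, so we merge only small groups.

We give each cluster a \emph{scale}, a coarse logarithm of its number of outgoing edges, and merge only clusters of equal scale.
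The members of a group need not be adjacent.
A cluster of scale $j$ has potential about $\beta^j$.
A large group saves potential by replacing many clusters with one.
A typical small group either loses most of its outgoing edges, or can be charged to a neighbor of larger scale, or can be charged to many neighbors with few outgoing edges.
The rounding that defines the scales is shifted in every other phase, and this makes each case gain a factor $\Omega(\beta)$ (\S\ref{subsec:contraction}).

\subsubsection{Speeding up a phase}
A vertex now has $\beta^{O(1)}$ words of sketches, far more than its global capacity.
However, only vertices of high degree need sketches, and they have many local edges.
We select some of them as \emph{hubs} and give each hub many neighbors as private \emph{ports}.
A hub that communicates through its ports has, in effect, global capacity $\beta^{O(1)}$.
Every high-degree vertex hands its sketch words to adjacent ports, and the hubs of a cluster add them up in a tree of height $O(\log n/\log\beta)$ (\S\ref{subsec:hubs}).
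The ports also run the short random walks that form the groups (\S\ref{subsec:phase}).

\subsubsection{Using a common seed}
With a common seed, sketches are summed only once and are then added whenever clusters merge.
The remaining obstacle is to get from the far endpoint of a sampled edge to the root of its cluster, since there is no time to announce each new root to all members.
We let these announcements travel down the trees in the background.
Each hub then knows enough of its ancestors for the root to be reached in $O(\log\log n)$ hops (\S\ref{sec:seed}).

\subsection{Further related work}
King, Kutten, and Thorup~\cite{kkt15} used sketches to build spanning trees with $o(m)$ messages in \textsf{CONGEST}.
Tradeoffs between rounds and messages in that model appear in~\cite{gk,gp,ikm}, and our split into low-degree and high-degree vertices comes from this line of work.
Dufoulon et al.~\cite{dmmp} brought sketches to overlay construction.
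In their gossip model, Chang et al.~\cite{ccm} obtain $O(\log n)$ rounds and $O(n\log n)$ messages.
There a vertex may answer any number of requests in one round, which global communication does not allow.

That random sampling leaves few edges between components was shown by Karger, Klein, and Tarjan~\cite{kkt95}, and for sampling at each vertex by Holm et al.~\cite{hktzz} and by Chen and Chen~\cite{cc}.
Those results contract entire components of the sample, whereas we must bound the size of each merge.

Several of our subroutines adapt known ideas.
The selection of hubs is a variant of the maximal nearly independent sets of Blelloch, Peng, and Tangwongsan~\cite{bpt}.
Pooling the capacity of many vertices is related to the sharing of edges inside clusters in~\cite{hki}.
Replacing many incoming requests by a path is standard in overlay construction~\cite{aacwy,ghsw}.
Our grouping procedure follows the short-random-walk method of Karger, Nisan, and Parnas~\cite{knp} and of Halperin and Zwick~\cite{hz}, with random landmarks as in Broder et al.~\cite{bkru}.
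The seed is shortened by Newman's argument~\cite{newman}.

\section{Preliminaries}
\label{sec:prelim}
We work in the model of~\cite{hki}.
The input $G=(V,E)$ is simple and undirected.
Vertices have distinct IDs of $O(\log n)$ bits, and each starts out knowing $n$, the IDs of its neighbors, and the weights of its edges, if any.
A \emph{word} has $O(\log n)$ bits, and a message holds $O(1)$ words.
In one synchronous round of $(\lambda,\gamma)$-\HYB, a vertex may send $\lambda$ local messages to each neighbor and $\gamma$ global messages in total, each to one vertex whose ID it already knows.
A vertex to which more than $\gamma$ global messages are addressed is \emph{overloaded}.
It receives an arbitrary $\gamma$ of them, and the others are lost.
Constant factors in $\lambda$ and $\gamma$ are ignored.
Local computation is free, and an ID that a vertex computes from received messages counts as known.

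The \emph{message complexity} is the total number of local and global messages sent.
Coins are private unless we say otherwise.
\emph{With high probability} (w.h.p.) means with probability at least $1-n^{-a}$ for any desired constant $a$.
Logarithms are binary.
We assume that $n$ exceeds a suitable constant, since otherwise \cite{hki} already gives our bounds.
Every stage of our algorithms is allotted a fixed number of rounds, which keeps the vertices synchronized.

\begin{definition}[\ST and \WFT]
Let $D$ be a connected component of a subgraph of $G$.
An \ST of $D$ is a rooted spanning tree of $D$ in which each vertex knows its parent.
A \WFT of $D$ is a rooted tree on the vertices of $D$, not necessarily made of input edges, with degree $O(1)$ and diameter $O(\log n)$, in which each vertex knows the IDs of its parent and children.
\end{definition}

For $C\subseteq V$, the \emph{boundary} $\partial C$ is the set of edges with exactly one endpoint in $C$, and $b(C):=|\partial C|$.
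We call $C$ \emph{open} if $b(C)>0$.

\section{Message-efficient \WFT and spanning-tree construction}
\label{sec:main}
Let $\beta$ be an integer with $\max\{576,(\log n)^{1/8}\}\le\beta\le n$.
Let $c$ be a sufficiently large constant, depending on the desired failure probability, and put
\begin{gather*}
g:=\beta^2,\qquad R:=\beta^4,\qquad M:=256\beta^8,\qquad M':=8M+\lceil c\log n\rceil,\qquad L:=\lceil2\log n\rceil,\\
I:=\lceil c\log n/\log\beta\rceil,\qquad Q:=ILM',\qquad h:=\lceil\log_gn\rceil+I.
\end{gather*}
There will be $I$ phases, with $M$ samples per cluster and at most $g$ clusters per group.
A quantity is \emph{small} if it is $O(\beta^d)$ for an absolute constant $d$.
All of these parameters are small, as is $\log n$, and $h=O(\log n/\log\beta)$.
The proofs of four auxiliary lemmas are in the appendices.

\subsection{Useful tools}
We use the main theorem of Hiraoka et al.\ in the form for subgraphs that they state after it.

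\begin{theorem}[{\cite[Theorem~1.1]{hki}}]
\label{thm:hki}
Let $E'\subseteq E$, and suppose that each vertex knows which of its edges belong to $E'$.
An \ST and a \WFT of each component of $(V,E')$ can be built w.h.p.\ in $O(\log n)$ rounds in $(1,\log n)$-\HYB, with local messages only on $E'$.
\end{theorem}

Suppose that some nodes of a rooted tree hold a one-word item.
A \emph{scan} tells each item its rank and its predecessor among the items in preorder.
In an upward pass, each node reports the number of items in its subtree and the last of them.
In a downward pass, it is told the number of items before its subtree and the last of them.
A scan sends $O(1)$ words over each tree edge, whatever the degrees are.

A \emph{cell of level} $\ell\in\{1,\ldots,L\}$ is a random set of vertex pairs that contains each pair with probability $2^{-\ell}$, pairwise independently.
A cell \emph{isolates} an edge $e$ for $C$ if its intersection with $\partial C$ is $\{e\}$.
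The next lemma is the usual graph sketch~\cite{agm,kkt15}, proved in Appendix~\ref{app:cells}.

\begin{lemma}
\label{lem:sketch}
Suppose that each vertex knows which of its edges belong to $E'\subseteq E$.
A cell of any level can be described by $O(1)$ random words, from which each vertex computes an $O(1)$-word \emph{sketch} in a fixed abelian group, with the following properties.
A vertex with no edge in $E'$ has sketch zero.
For any fixed $C$ with $\partial C\subseteq E'$, the sum of the sketches over $C$ reveals w.h.p.\ whether the cell isolates an edge for $C$, and if so, the edge and its endpoint in $C$.
\end{lemma}

We apply this lemma polynomially many times, always to a set that is independent of the description.
Hence the execution agrees w.h.p.\ with one in which every answer is correct, and we analyze the latter.

\subsection{Contraction by boundary sampling}
\label{subsec:contraction}
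We first describe the process without regard to communication.
It starts from any partition of $V$ into \emph{clusters}, which need not induce connected subgraphs.
Phase $i\in\{1,\ldots,I\}$ has two parts.

\paragraph*{Drawing.}
Each open cluster $C$ takes $M'$ cells of each level.
These $LM'$ cells are independent of each other and of the earlier phases, but different clusters may use the same cells.
Let $\ell$ be the largest level at which at least $M'/8$ cells isolate an edge for $C$.
The edges isolated by the first $M$ of these cells are the \emph{samples} of $C$.
The \emph{scale} $j(C)$ is the largest integer $j\equiv i\pmod2$ with $R^j\le2^\ell/16$.

\paragraph*{Grouping.}
The open clusters are partitioned into groups, and each group is replaced by its union.

\medskip
The draw of $C$ is \emph{regular} if $\ell$ exists and $2b(C)\le2^\ell<16b(C)$.
In that case
\begin{equation}
\label{eq:scale}
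R^{j(C)}\le b(C)<8R^{j(C)+2}.
\end{equation}
Since $1\le b(C)\le n^2$, there are at most $L$ possible scales.
The \emph{pattern} of a draw is the set of indices of the cells that isolate an edge.
It determines the scale and whether the draw is regular.

\begin{lemma}
\label{lem:draw}
The draw of an open cluster $C$ is regular w.h.p.
Conditioned on any regular pattern, the samples of $C$ are independent, and each equals any given edge of $\partial C$ with probability at least $1/(2b(C))$.
\end{lemma}

The proof is in Appendix~\ref{app:cells}.
We say that $C$ \emph{hits} another cluster $B$ if a sample of $C$ has an endpoint in $B$.
Two clusters of the same scale are \emph{linked} if one hits the other or if they hit a common cluster.
A group is \emph{closed} if none of its members is linked to a cluster outside the group.
Let $N_j$ be the number of open clusters of scale $j$.

\begin{definition}[Admissible grouping]
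\label{def:admissible}
A random grouping is \emph{admissible} if the following hold whenever all draws of the phase are regular.
\begin{enumerate}
\item Each group has at most $g$ members, all of the same scale.
\item Conditioned on the earlier phases and on the draws, for every $j$, the expected number of groups of scale $j$ that are not closed is at most $4N_j/g$.
\end{enumerate}
\end{definition}

\begin{lemma}[Contraction]
\label{lem:contraction}
If every phase uses an admissible grouping, then w.h.p.\ no cluster is open after $I$ phases.
\end{lemma}
\begin{proof}
For an open set $C$, let $J_i(C)$ be the largest integer $j\equiv i\pmod 2$ with $R^j\le b(C)$.
Define
\[
\Psi_i:=\sum_C\beta^{J_i(C)},
\]
where $C$ ranges over the open clusters at the start of phase $i$.
If an earlier phase had an irregular draw, put $\Psi_i:=0$ instead.
We condition on the first $i-1$ phases and show that $\mathbb E[\Psi_{i+1}]\le24\Psi_i/\beta$.

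Only outcomes in which all draws are regular contribute.
For these, \eqref{eq:scale} gives $j(C)\le J_i(C)$, so $\sum_C\beta^{j(C)}\le\Psi_i$.
We identify a group $X$ with its union.
If its scale is $j$, then $b(X)<8gR^{j+2}\le R^{j+3}$.
Call $X$ \emph{rising} if $b(X)\ge R^{j+1}$.
Since $J_{i+1}$ has the parity of $j+1$, a rising group contributes $\beta^{j+1}$ to $\Psi_{i+1}$, and any other group contributes at most $\beta^{j-1}$.
The groups that do not rise therefore contribute at most $\Psi_i/\beta$.
We divide the rising groups into four classes.

\emph{(a) Groups that are not closed.}
By admissibility, their expected contribution is at most $4\beta\Psi_i/g=4\Psi_i/\beta$.

\emph{(b) Closed groups with a member that hits a cluster $B$ of larger scale.}
Charge such a group to $B$.
All clusters of one scale that hit $B$ are linked, so $B$ is charged by at most one group of each scale $j\le j(B)-2$.
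Its total charge is at most $\sum_{j\le j(B)-2}\beta^{j+1}\le2\beta^{j(B)-1}$.
This class contributes at most $2\Psi_i/\beta$.

\emph{(c) Groups with an unlucky member.}
Call a cluster $B$ \emph{$j$-big} if $b(B)\ge8R^j$.
This property does not depend on the draws.
A cluster $C$ with a regular draw and scale $j$ is \emph{unlucky} if it hits fewer than $g$ clusters that are $j$-big, and more than $R^{j+1}/(2g)$ edges of $\partial C$ lead to $j$-big clusters that it does not hit.

Condition on a regular pattern of $C$ and reveal its samples one at a time.
As long as more than $R^{j+1}/(2g)$ edges lead to $j$-big clusters not yet hit, Lemma~\ref{lem:draw} and \eqref{eq:scale} show that the next sample hits a new one with probability at least
\[
\frac{R^{j+1}}{2g}\cdot\frac1{16R^{j+2}}=\frac1{32gR}.
\]
So $C$ is unlucky with probability at most $\Pr[\operatorname{Bin}(M,1/(32gR))<g]$.
This binomial variable has mean $8g$, and a Chernoff bound makes the probability at most $e^{-g}\le1/g$.
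The expected contribution of the class is thus at most $\sum_C\beta^{J_i(C)+1}/g=\Psi_i/\beta$.

\emph{(d) The remaining rising groups.}
Let $X$ be one of them, with scale $j$, and let $C$ be a member.
By \eqref{eq:scale} and parity, every $j$-big cluster has scale at least $j$.
A $j$-big cluster hit by $C$ has scale exactly $j$, since $X$ is closed and not in class~(b), and so it belongs to $X$.
Hence $C$ hits fewer than $g$ such clusters.
As $C$ is not unlucky, at most $R^{j+1}/(2g)$ edges lead from $C$ to $j$-big clusters outside $X$.
Since $X$ rises, at least $R^{j+1}/2$ edges of $\partial X$ lead to clusters that are not $j$-big.
For each of these edges, charge $2(\beta/R)^{j+1}$ to the cluster it leads to.
This covers the contribution $\beta^{j+1}$ of $X$.

Now fix an open cluster $B$, and let $j^*$ be the least integer $j\equiv i\pmod2$ for which $B$ is not $j$-big.
By \eqref{eq:scale}, $j^*\le j(B)+2$.
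Each of the fewer than $8R^{j^*}$ edges of $\partial B$ brings at most one charge to $B$, and this charge comes from a group of scale at least $j^*$.
As $\beta<R$, the total charge of $B$ is at most
\[
8R^{j^*}\cdot2(\beta/R)^{j^*+1}=16\beta^{j^*+1}/R\le16\beta^{j(B)-1}.
\]
This class contributes at most $16\Psi_i/\beta$.

Adding up gives $\mathbb E[\Psi_{i+1}]\le24\Psi_i/\beta\le\Psi_i/\sqrt\beta$.
Initially $\Psi_1\le\sum_Cb(C)^{1/4}\le n^2$, and every open cluster contributes at least $1/\beta$.
By Markov's inequality, the probability that all draws are regular and some cluster stays open is at most $\beta n^2\beta^{-I/2}\le n^{3-c/2}$.
By Lemma~\ref{lem:draw}, all draws are regular w.h.p.
\end{proof}

\subsection{Hubs, wires, and lanes}
\label{subsec:hubs}
This subsection builds the network on which the process runs.
It uses a small parameter $A\ge cQ\log n$, which we fix at the end of \S\ref{subsec:phase}.

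\subsubsection{Selecting hubs and ports}
A vertex is \emph{heavy} if its degree is at least $5A$.
A heavy vertex $u$ picks any set $S_u$ of $5A$ neighbors and marks its edges to them.
Every other vertex marks all of its edges.
Each mark is announced over the marked edge.
Let $G_0$ be the graph on $V$ formed by the at most $5An$ marked edges.

The initial clusters are the components of $G_0$.
Consequently, the boundary of a cluster always consists of unmarked edges, and both endpoints of an unmarked edge are heavy.
We use Lemma~\ref{lem:sketch} with $E'$ equal to the set of unmarked edges, so that only heavy vertices have nonzero sketches.
A cluster without heavy vertices is not open and takes no further part.

\begin{lemma}
\label{lem:hubs}
In $O(\log n)$ rounds of local communication on $G_0$, we can w.h.p.\ select some heavy vertices as \emph{hubs} and give each hub $z$ at least $A$ vertices of $S_z$ as its \emph{ports}, so that no vertex is a port of two hubs and $S_u$ contains at least $A$ ports for every heavy $u$.
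\end{lemma}

The proof is in Appendix~\ref{app:hubs}.
The ports in $S_u$ may belong to different hubs, but these hubs all lie in the initial cluster of $u$.
A vertex may be a hub and a port at the same time, and it plays these roles separately.

\subsubsection{Connecting the hubs}
A hub reserves ports as it needs them, and a port is \emph{fresh} until it is reserved.
A \emph{wire} is a pair of reserved ports that know each other's IDs.
It joins their two hubs, which may coincide, and carries $O(1)$ words between them in $O(1)$ rounds.
Different wires use different ports, so all wires work simultaneously.
A hub that knows the ID of a port reserved for it by another hub obtains a wire by writing to that port from a fresh port.

A \emph{cable of width $w$} consists of $w$ numbered wires between the same two hubs.
A \emph{chain} is a sequence of distinct directed wires, each starting at the hub where the previous one ends, such that the hubs know which of their wires are consecutive.

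\begin{lemma}
\label{lem:wires}
Let $w\ge2$.
Each of the following operations takes $O(\log w)$ rounds.
Any number of them can run at once on disjoint wires, provided that the hubs have enough fresh ports.
\begin{enumerate}
\item Widen a wire to a cable of width $w$.
\item Given a chain of at most $w$ wires with a one-word key at each port, create a wire from the first hub of the chain to the hub of the port with the smallest key.
Ties are broken by ID, and the latter hub learns which of its ports was selected.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:hubs}.
By giving the last port the smallest key, operation~(2) joins the two ends of a chain.

We keep the hubs of each cluster in a rooted \emph{hub tree}, whose edges are cables of width $Q$.
Every hub starts as a root, and the trees grow in $h$ \emph{steps}.
In a step, disjoint sets of at most $g$ roots are formed, and one member of each set becomes the parent of the others.
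Thus a hub tree has height at most $h$, and a hub has at most $gh$ children.
Each phase will perform one step.
The steps before the first phase are as follows.

\begin{lemma}
\label{lem:initial}
In $O(\log n)$ rounds and $\lceil\log_gn\rceil$ steps, the hubs of each initial cluster can w.h.p.\ be joined into one hub tree.
Each hub reserves $O(gQ)$ ports per step.
\end{lemma}
\begin{proof}
Build a \WFT of each component of $G_0$ by Theorem~\ref{thm:hki}.
Scan it, with the ID of a fresh port as the item of each hub.
Each hub learns its rank and creates a wire to its predecessor, so the hubs of the cluster form a ranked list.

In one step, cut the list into blocks of $g$ consecutive hubs, the last block possibly shorter, and widen the wires of the list to width $g$.
For $1\le o\le g$, the hub that is $o$ places after the first hub of a block has a chain to it, formed by wire number $o$ of each cable between them.
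Join the ends of these chains.
For $o<g$, widen the new wire to width $Q$ and make the first hub the parent.
The wires for $o=g$ link the first hubs into the next list, whose ranks are obtained by dividing by $g$.
A step takes $O(\log\beta)$ rounds, and one root remains after $\lceil\log_gn\rceil$ steps.
\end{proof}

\subsubsection{Lanes}
Each port draws a \emph{lane} uniformly from $\{1,\ldots,Q\}$ and announces it to its neighbors in $G_0$.
Since $A\ge cQ\log n$, w.h.p.\ every set $S_u$ contains a port of every lane.
The heavy vertex $u$ picks one for each lane $q$ as its \emph{relay for lane $q$}.
Serving as a relay does not reserve a port.

The \emph{lane tree} $T_q(C)$ of a cluster $C$ consists of three layers.
The top layer is the hub tree of $C$, using wire $q$ of every cable.
Below each hub are its ports of lane $q$.
Below each such port are the heavy vertices that picked it as a relay.
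This tree has height at most $h+2$, and every heavy vertex of $C$ occurs exactly once in its bottom layer.
A port has only one lane, so each input edge and each wire occurs $O(1)$ times in all lane trees together.
Hence all lane trees can broadcast or sum $O(1)$ words each, at the same time, in $O(h)$ rounds.
We also assign a different lane to each of the at most $L$ scales.

\subsection{Implementation of a phase}
\label{subsec:phase}
Let $E^*$ consist of the marked edges and all samples drawn so far, and let $G^*:=(V,E^*)$.
We maintain the invariant that \emph{every cluster lies within one component of $G^*$}.
It holds for the initial clusters.
We write $r(C)$ for the root of the hub tree of $C$, and we assume that all draws are regular.

\subsubsection{The contact graph}
Many clusters may hit the same cluster, or even the same vertex.
We first turn the samples into a multigraph $H$ of small degree, whose nodes are pairs $(z,j)$ of a hub and a scale.

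\begin{enumerate}[(P1)]
\item \emph{Draw.}
The root $r(C)$ generates the descriptions of the $LM'$ cells and broadcasts each on a separate lane.
The sketches are summed on the same lanes.
From the sums, $r(C)$ finds the scale and the samples of $C$, or sees that $C$ is not open.
It drops repeated samples.

\item \emph{Deliver tokens.}
For its $a$th sample $\{u,v\}$, where $u\in C$, the root creates \emph{token $a$}.
The token holds $a$, the edge, the scale $j(C)$, and the ID of a fresh port of $r(C)$, called its \emph{home}.
It reaches $u$ by a broadcast on lane $a$.
Then $u$ sends it to $v$, and both record that the edge is in $E^*$.

\item \emph{Link tokens.}
A token of scale $j$ \emph{lands} at the hub $z$ that owns the relay of $v$ for the lane of $j$.
The tokens of scale $j$ that land at $z$ are the leaves of a tree of depth three, with paths $u,v,\text{relay},z$.
Scan this tree, with the homes as the items of the leaves and a fresh port of $z$ as the item of the root.
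Vertex $u$ passes the home of token $a$ and the predecessor's item to its own relay for lane $a$.
That relay sends the item to the home by a global message, and $r(C)$ creates a wire to the port named by the item.

If the tokens come from $C_1,\ldots,C_t$ in the order of the scan, these wires are the edges of the walk $(z,j),(r(C_1),j),\ldots,(r(C_t),j)$ in $H$.

\item \emph{Activate.}
The pair $(r(C),j(C))$ is the \emph{leader} of the open cluster $C$.
A pair $(z,j)$ is \emph{active} if it is a leader, or if a token of scale $j$ has landed at $z$ or at a descendant of $z$.
Hubs learn their active pairs by an upward pass on the lane of each scale.
The active pairs are the nodes of $H$.
If $(z,j)$ is active and $z$ has parent $z'$, the two hubs create a wire for the edge $\{(z,j),(z',j)\}$, using their cable to exchange port IDs.
\end{enumerate}

\begin{lemma}
\label{lem:contact}
Stages (P1), (P2), and (P4) take $O(h)$ rounds, and (P3) takes $O(1)$ rounds.
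Let $\Delta:=gh+2M+2$.
Each hub reserves $O(L\Delta)$ ports, and $H$ has the following properties.
\begin{enumerate}
\item Adjacent nodes have the same scale, all degrees are at most $\Delta$, and there are at most $3MhN_j$ nodes of scale $j$.
\item The leaders of linked clusters lie in the same component of $H$.
\item The hubs that occur in one component of $H$ lie in one component of $G^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $M\le LM'\le Q$, so the broadcasts and upward passes fit on the lane trees.
A sampled edge carries at most one token in each direction, and the other edges of the scans belong to lane trees.
A port of lane $a$ is a relay only for vertices of its own cluster, which has at most one token $a$.
So it forwards at most one item to a home.
Each item has at most one successor, so each home is contacted $O(1)$ times.
This proves the round bounds.

A node has at most $gh+1$ edges from (P4), one edge as the start of a walk in (P3), and two edge ends for each of at most $M$ tokens.
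This bounds the degrees, and the port bound follows because a hub has at most $L$ nodes.
A token activates at most $h+1$ pairs, so there are at most $N_j(1+M(h+1))\le3MhN_j$ nodes of scale $j$.

Suppose that $C$ has scale $j$ and hits $B$.
The corresponding token lands at a hub $z$ of $B$.
The leader of $C$ is connected to $(z,j)$ by (P3), and from there to $(r(B),j)$ by (P4).
If $B$ has scale $j$, this last node is its leader.
Both cases of~(2) follow.

An edge from (P4) joins hubs of one cluster.
In a walk from (P3), each $C_1,\ldots,C_t$ has a sample that leads into the cluster of $z$.
Together with the invariant, this gives~(3).
\end{proof}

\subsubsection{Grouping by short random walks}
Put $K:=(6Mhg)^2$ and $s:=4\Delta K^3\lceil3\log n\rceil$.
Both are small.

\begin{lemma}
\label{lem:grouping}
Given $H$, we can compute an admissible grouping and merge the hub trees of each group in $O(\log\beta)$ rounds.
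The leaders of a group lie in one component of $H$.
Each hub reserves $O(L\Delta s+gQ)$ ports.
\end{lemma}
\begin{proof}
\emph{Procedure.}
Replace each edge of $H$ by two opposite arcs, and add directed loops until every node has in-degree and out-degree $\Delta$.
Use Lemma~\ref{lem:wires}(1) to create a directed wire for each arc and each time $t\in\{1,\ldots,s\}$.
A hub creates the wires for its added loops by itself.
For each $t<s$, every node picks an independent, uniformly random bijection from its incoming wires of time $t$ to its outgoing wires of time $t+1$.
This partitions the wires into chains of length $s$.
Each leader selects one of the $\Delta$ chains that start at it, uniformly at random.
A chain uses only one bijection of each time, so the selected chain traces an $s$-step random walk.

Independently of the walks and of other nodes, each node becomes a \emph{landmark} with probability $1/\sqrt K$.
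Order the nodes of each scale with the landmarks first, breaking ties by hub ID.
The \emph{meeting node} of a leader is the smallest node on its walk.
By Lemma~\ref{lem:wires}(2), every leader obtains a wire to its meeting node.
A meeting node divides the leaders that chose it into \emph{full} groups of size $g$ and at most one smaller group.
In each group it names one leader as the parent and widens its wire to that leader to the size of the group.
Chains of length two then give the other members wires to the parent, and these are widened to width $Q$.
This is one step in the growth of the hub trees.

All operations take $O(\log s+\log Q)=O(\log\beta)$ rounds.
A hub has at most $2L\Delta s$ ports on the chains of length $s$.
These chains are disjoint, so at most that many leaders choose its nodes, and the port bound follows.
Each walk stays in its component, so the first condition of admissibility holds.

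\emph{Range of a walk.}
Call a walk \emph{good} if it visits $K$ distinct nodes or its whole component.
Let $U$ be a proper subset of a component, with $|U|<K$.
Contract the rest of the component to one node and delete the loops at that node.
The walk on the resulting graph is reversible, and the out-degrees sum to at most $2\Delta|U|$.
The effective resistance between a node of $U$ and the contracted node is at most $|U|$.
The commute time between two nodes is the sum of the out-degrees times their effective resistance~\cite{crrst}, so a walk leaves $U$ within $2\Delta K^2$ steps in expectation.
Taking for $U$ the successive sets of visited nodes, we see that a walk from any start becomes good within $2\Delta K^3$ steps in expectation.
By Markov's inequality, each segment of $4\Delta K^3$ steps is good with probability at least $1/2$, whatever happened before.
There are at most $n$ leaders, so all their walks are good except with probability $n^{-2}\le1/g$.

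\emph{Groups that are not closed.}
Fix a scale $j$.
We bound the number of these groups by four terms.
\begin{enumerate}[(i)]
\item If some walk is not good, we count all of the at most $N_j$ groups.
This adds at most $N_j/g$ in expectation.
In the remaining terms, all walks are good.
\item There are at most $N_j/g$ full groups.
\item In a component with at most $K$ nodes, all leaders have the same meeting node.
If it forms no full group, its only group is closed by Lemma~\ref{lem:contact}(2).
So at most $N_j/g$ smaller groups in such components are not closed.
\item In larger components, we count one smaller group per meeting node.
A meeting node there is a landmark, or it was chosen by a leader whose walk visited at least $K$ nodes and no landmark.
The expected number of such nodes is at most
\[
\frac{3MhN_j}{\sqrt K}+N_je^{-\sqrt K}\le\frac{N_j}{2g}+\frac{N_j}{2g}.
\]
\end{enumerate}
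The total is at most $4N_j/g$, as required.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:tradeoff}]
Set $A:=\lceil c\,(h(L\Delta s+gQ)+Q\log n)\rceil$.
No quantity on the right depends on $A$, and all of them are small.
By Lemmas~\ref{lem:initial}, \ref{lem:contact}, and~\ref{lem:grouping}, no hub runs out of fresh ports.

Build the network of \S\ref{subsec:hubs} and run the $I$ phases.
Lemmas~\ref{lem:contact}(3) and~\ref{lem:grouping} preserve the invariant.
By Lemma~\ref{lem:contraction}, w.h.p.\ no cluster is open at the end.
Then the endpoints of every input edge lie in one cluster, and hence in one component of $G^*$.
So $G^*$ and $G$ have the same components, and Theorem~\ref{thm:hki} applied to $E^*$ produces the required trees.

The number of rounds is
\[
O(\log n)+I\cdot O(h+\log\beta)=O\bigl(\log n+(\log n/\log\beta)^2\bigr).
\]
Outside the two calls of Theorem~\ref{thm:hki}, each vertex sends and receives only $O(1)$ global messages per round, and each edge carries $O(1)$ local messages per round.
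All local messages travel on $E^*$, and $|E^*|\le5An+IMn$.
Thus any round has $O(|E^*|+n\log n)=n\beta^{O(1)}$ messages.
The number of rounds is small, so the total is $O(n\beta^d)$ for an absolute constant $d$.
This proves Theorem~\ref{thm:tradeoff}, and $\beta=\lceil2^{(\epsilon/d)\sqrt{\log n}}\rceil$ gives Theorem~\ref{thm:main}.
\end{proof}

\section{Near-linear message complexity with a common seed}
\label{sec:seed}
We now take $\beta:=\max\{576,\lceil(\log n)^{1/8}\rceil\}$.
Every small quantity is then polylogarithmic, $M=O(\log n)$, and $h=O(\log n/\log\log n)$.
It suffices to run (P1), (P2), and (P4) in $O(\log\log n)$ rounds.
We begin with (P4), which does not need the seed.

\subsection{Fast activation}

\begin{lemma}
\label{lem:alarm}
With $O(1)$ extra rounds per step and $O(Lh)$ extra ports per hub, stage (P4) can be performed in $O(\log h)$ rounds.
Vertices may be overloaded, but the outcome does not depend on which messages are lost.
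\end{lemma}
\begin{proof}
Each hub reserves one \emph{alarm port} per scale.
The list of their IDs is its \emph{address}.
As $L\le Q$, an address crosses a cable in $O(1)$ rounds.
At the end of every step, including those of Lemma~\ref{lem:initial}, each hub sends its own address to the children it has just acquired.
A hub that received an address at the end of the previous step passes it to all its children.
Such a hub is not a root and acquires no further children, so each cable carries at most one address per step.

Suppose that $T$ steps have been completed.
Let $z_0,\ldots,z_r$ be the path from a hub to its root, and let $t_x$ be the step in which $z_x$ got its parent.
Then $t_0<t_1<\cdots<t_{r-1}\le T$.
Call $T-t_x$ the \emph{age} of $z_x$.
For $x\le y<r$, the address of $z_{y+1}$ reaches $z_x$ at the end of step $t_y+(y-x)\le2t_y-t_x$.
Therefore
\begin{equation}
\label{eq:age}
z_x\text{ knows the address of }z_{y+1}\quad\text{whenever}\quad T-t_y\ge(T-t_x)/2.
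\end{equation}

A hub is \emph{alerted for $j$} if a token of scale $j$ has landed at it or if its alarm port for $j$ has received an alarm in this phase.
Repeat the following $\lceil\log h\rceil+1$ times.
For each scale $j$ for which it is alerted, a hub sends an alarm to the alarm port for $j$ of every ancestor whose address it knows.
It uses a different port for each of these at most $Lh$ messages.
No other global messages are sent in that round.
An alarm port tells its hub only whether it received an alarm.
Even an overloaded port receives at least one, so losses have no effect.

A hub is alerted only if a token has landed in its subtree.
Conversely, suppose that $z_0,\ldots,z_x$ are alerted for $j$, where $x<r$.
Let $x'>x$ be the first index such that $z_{x'}$ is the root or has less than half the age of $z_x$.
By \eqref{eq:age}, one repetition alerts $z_{x+1},\ldots,z_{x'}$.
Ages are integers in $[0,h)$, so the whole path is alerted after $\lceil\log h\rceil+1$ repetitions.
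All hubs now know their active pairs, and the wires of (P4) are created in $O(1)$ rounds.
\end{proof}

\subsection{Summing the sketches once}

\begin{proof}[Proof of Theorem~\ref{thm:seed}]
Suppose first that the vertices share a random string that describes $Q=ILM'$ independent cells, namely $M'$ for each phase and level.
All clusters use these cells, as \S\ref{subsec:contraction} permits.
We change the algorithm of \S\ref{sec:main} in three places.

For (P1), we give each of the $Q$ cells its own lane and sum all sketches once, before the first phase, in $O(h)$ rounds.
When a root later gets a parent, it sends its $Q$ sums over the new cable in $O(1)$ rounds, and the parent adds them to its own.
Clusters are disjoint, so each root always holds the sums for its cluster.
Stage (P1) then needs no communication.

In (P2), the root decodes the ID of $u$ from the sum and sends the token to $u$ in a global message.
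It sends at most $M=O(\log n)$ such messages, and a vertex receives them only from its own root.
This takes $O(1)$ rounds.

For (P4), we use Lemma~\ref{lem:alarm}.
Our choice of $A$ covers the extra ports.

The sums for phase $i$ are carried along in earlier phases, but they influence no decision there.
Neither does the choice of lost messages.
So the cells of phase $i$ are independent of the earlier draws and groupings, and the correctness proof of \S\ref{sec:main} applies.
A phase takes $O(\log\beta+\log h)=O(\log\log n)$ rounds, so the total is $O(\log n)$.
Local messages still travel only on $E^*$, and every vertex sends $O(\log n)$ global messages per round.
Hence the number of messages is $n\beta^{O(1)}=O(n\polylog n)$.

It remains to shorten the string, which we do as in~\cite{newman}.
Let $\varphi(G,\omega)$ be the probability of failure on $G$, over the private coins, when the shared string is $\omega$.
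We have shown that $\mathbb E_\omega[\varphi(G,\omega)]\le n^{-a}$ for any desired constant $a$.
Draw $t$ independent strings, where $t$ is the least power of two that is at least $n^{2a+3}$.
By Hoeffding's inequality, the average of $\varphi(G,\cdot)$ over them exceeds $2n^{-a}$ with probability at most $e^{-2n^3}$.
There are only $2^{O(n^2)}$ graphs on $n$ vertices with $O(\log n)$-bit IDs, so some list of $t$ strings works for all of them.
We fix such a list for each $n$ as part of the algorithm, and the seed of $\log t=O(\log n)$ bits selects one entry.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
The sorted list of IDs defines a balanced binary tree on $V$ that all vertices know.
Its root draws the seed and broadcasts it in $O(\log n)$ rounds with $O(n)$ global messages.
Then apply Theorem~\ref{thm:seed}.
\end{proof}

\section{Application to few-weight \MST}
Hiraoka et al.~\cite[Theorem~1.2]{hki} prove the following reduction.
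Given an $O(\log n)$-round \ST algorithm for subgraphs in $(1,\log n)$-\HYB, an \MST of a connected graph with $k$ distinct weights can be found w.h.p.\ in $O((k/p)\log n)$ rounds in $(p,p\log n)$-\HYB.

\begin{proof}[Proof of Corollary~\ref{cor:mst}]
Use Theorem~\ref{thm:main} as the \ST algorithm.
The reduction calls it $O(k)$ times, on subgraphs defined by weight thresholds, at a total cost of $kn\cdot2^{O(\sqrt{\log n})}$ messages.
Its other operations compute depths, convert trees into well-formed trees, aggregate over these, and notify the endpoints of selected tree edges~\cite[\S4.1]{hki}.
They need local messages only on the spanning forests returned by the calls, of which $O(p)$ are in use at a time.
They therefore send $O(pn\log n)$ messages per round and $O(kn\log^2n)$ in total.
\end{proof}

\section{Conclusion}
At standard capacity, an \ST and a \WFT can be built in $O(\log n)$ rounds with $n\cdot2^{O(\sqrt{\log n})}$ messages using private coins, and with $O(n\polylog n)$ messages given a common seed.
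The gap arises because sketches made with different random choices cannot be added, so our private-coin algorithm sums them anew in every phase.
Whether private coins allow $O(\log n)$ rounds with $O(n\polylog n)$ messages remains open.
We also do not know whether Theorem~\ref{thm:seed} can be achieved without ever overloading a vertex.

\appendix

\section{Cells and sketches}
\label{app:cells}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Encode each unordered pair $e$ of IDs by an integer $\kappa(e)\in\{1,\ldots,N\}$, where $N=n^{O(1)}$.
View the codes as elements of a field of characteristic two whose size is polynomial in $n$ and exceeds $\max\{N,2^L\}$.
Choose $\alpha_0,\alpha_1$ uniformly from this field, and put $e$ in the cell if the first $\ell$ bits of $\alpha_1\kappa(e)+\alpha_0$ are zero.
This is a cell of level $\ell$.

Let $P>N$ be a sufficiently large prime of size $n^{O(1)}$, and choose $\rho\in\mathbb F_P$ uniformly.
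The description is $(\alpha_0,\alpha_1,\rho)$.
The sketch of $v$ is the sum of $\pm(1,\kappa(e),\rho^{\kappa(e)})\in\mathbb F_P^3$ over the edges $e\in E'$ at $v$ that lie in the cell.
The sign is positive exactly when $v$ is the endpoint of $e$ with the smaller ID.
In the sum over $C$, edges inside $C$ cancel, and the edges of $\partial C$ in the cell remain.

We report an isolated edge if the sum equals $\sigma\cdot(1,x,\rho^x)$ for some $\sigma=\pm1$ and $x\in\{1,\ldots,N\}$.
If the cell isolates $e$, this holds with $x=\kappa(e)$, and $\sigma$ identifies the endpoint in $C$.
If the cell misses $\partial C$, the sum is zero and nothing is reported.
Suppose that the cell contains at least two edges of $\partial C$.
The first two coordinates determine $\sigma$ and $x$ independently of $\rho$.
A report then requires $\rho$ to be a root of a nonzero polynomial of degree at most $N$, which has probability at most $N/P$.
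\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:draw}]
Write $b=b(C)$, and put $x=b2^{-\ell}$ for a level $\ell$.
By pairwise independence, a cell of level $\ell$ isolates a given $e\in\partial C$ with probability between $2^{-\ell}(1-x)$ and $2^{-\ell}$.
It therefore isolates some edge with probability between $x(1-x)$ and $x$.

Since $1\le b\le n^2/2$, some level has $1/4<x\le1/2$, and there the probability is at least $3/16$.
At levels with $x\le1/16$ it is at most $1/16$.
As $M'\ge c\log n$, Hoeffding's inequality shows that w.h.p.\ the first of these levels has at least $M'/8$ isolating cells and none of the others does.
The selected level then satisfies $1/16<x\le1/2$, which means that the draw is regular.

Conditioning on the pattern conditions each cell separately, so the cells stay independent.
An isolating cell of the selected level isolates a given edge with probability at least $2^{-\ell}(1-x)/x\ge1/(2b)$.
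\end{proof}

\section{Hubs and wires}
\label{app:hubs}

\begin{proof}[Proof of Lemma~\ref{lem:hubs}]
A vertex is \emph{free} if it is not yet a port.
A heavy vertex $u$ is \emph{needy} if $S_u$ contains fewer than $A$ ports.
In one iteration, each needy $u$ draws a uniform number $x_u\in[0,1]$ and sends it to the free vertices of $S_u$.
A free vertex that receives numbers votes for the sender of the smallest one.
If $u$ gets at least $A$ votes, it becomes a hub, and its voters become its ports and tell their neighbors in $G_0$.
A hub is never needy again, and no vertex becomes a port twice.

Call a pair $(u,y)$ \emph{live} if $u$ is needy and $y\in S_u$ is free.
Let $\mu(y)$ be the number of live pairs with second entry $y$.
A needy $u$ has more than $4A$ live pairs.
Sort them by $\mu$, and call the upper half, rounded up, \emph{upper} pairs.
For an upper pair $(u,y)$, we can fix $2A$ other free vertices $y'\in S_u$ with $\mu(y')\le\mu(y)$.

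Condition on any value $x_u\le1/(8\mu(y))$.
Each of these vertices, and also $y$, fails to vote for $u$ with probability at most $1/8$.
By Markov's inequality, more than $A$ of the $2A$ vertices fail with probability at most $1/4$.
So $y$ becomes a port of $u$ with conditional probability at least $5/8$, and with unconditional probability at least $1/(16\mu(y))$.

For fixed $y$, these events are disjoint for different $u$, and each of them removes all $\mu(y)$ live pairs of $y$.
At least half of the live pairs are upper pairs, so an iteration removes at least a $1/32$ fraction of the live pairs in expectation.
No pair becomes live again, and there are at most $n^2$ at the start.
After $O(\log n)$ iterations, w.h.p.\ no pair is live, and then no vertex is needy.
It suffices to send the first $O(\log n)$ bits of each $x_u$, since w.h.p.\ they decide all comparisons.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wires}]
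For~(1), the two hubs exchange the IDs of two fresh ports over each wire they already share, and each hub tells its port the ID of the other.
This doubles the width in $O(1)$ rounds.

For~(2), each hub introduces the two ports at which consecutive wires of the chain meet.
The ports of the chain now form a doubly linked list of at most $2w$ distinct vertices.
We apply pointer jumping.
Before iteration $t=0,1,\ldots$, each port knows the ports $2^t$ places before and after it, where these exist.
It also knows the smallest pair of key and ID among the at most $2^t$ ports starting with itself.
In the iteration, it introduces those two ports to each other and sends its smallest pair to the earlier one.
After $O(\log w)$ iterations, the first port knows the smallest pair on the chain.
The first hub writes to that port from a fresh port, and the hub of that port answers from a fresh port, which creates the wire.

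In both operations a port handles $O(1)$ messages per round.
Disjoint wires have disjoint ports, so simultaneous operations do not interfere.
\end{proof}

\end{document}
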